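# A Dimension Threshold for Realizable Bayes-Consistency of ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Tsir Cohen, Hanneke and Kontorovich (2026) showed that a compactly parameterized class has a realizable Bayes-consistent learner under a metric loss exactly when it has no unbounded-gap Littlestone tree. We show that their theorem cannot be strengthened to proper learners, and that its obstruction occurs in very small neural networks. Both facts follow from a complete classification of fully connected ReLU architectures with bounded parameters under the absolute loss.

On the line, every architecture is properly learnable. In the plane, and in higher dimensions when the first layer has one neuron, every architecture is learnable at rate $O(\log n/n)$ without tail assumptions, but every proper learner has infinite risk on some realizable distribution. So does every learner that outputs one-hidden-layer networks of arbitrary width, even when the target is a single neuron. In all remaining cases, starting with two neurons on $\mathbb R^3$, every learner has infinite risk on some realizable distribution.

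These lower bounds hold for every prescribed law of $\|X\|$ with infinite mean. Under a finite moment of order $\alpha$, the bounds for proper and for unrestricted learners become the sharp rate exponent $1-1/\alpha$. We also determine which piecewise-polynomial activations avoid the obstruction.

## 1 Introduction

Under an unbounded loss, noiseless data may not suffice for learning. Tsir Cohen, Hanneke and Kontorovich (2026), cited below as TCHK, trace this failure to an infinite tree of increasingly distant labels. Their unlearnable examples are nonparametric. They list neural networks with bounded weights among the classes that meet their standing assumptions (Appendix A.4.4), but do not determine whether these classes contain the tree. Their learner also predicts outside the class, so one may ask whether tree-free classes can be learned properly. We answer both questions for every fully connected ReLU architecture.

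**Realizable consistency for networks.** Write $\sigma(t)=\max\{t,0\}$, and let $\|\cdot\|$ be the maximum norm. Fix an input dimension $d$, hidden widths $m=(m_1,\dots,m_L)$ with $L\ge1$, and a bound $W>0$. The class $\mathcal H_{d,m}$ consists of the functions
$$A_{L+1}\circ\sigma\circ A_L\circ\cdots\circ\sigma\circ A_1:\mathbb R^d\to\mathbb R,$$
where $A_i:\mathbb R^{m_{i-1}}\to\mathbb R^{m_i}$ is affine, $m_0=d$, $m_{L+1}=1$, and all weights and biases lie in $[-W,W]$.

A distribution $\mu$ is *realizable* if $Y=f(X)$ almost surely for some $f$ in the class. A learner maps the first $n$ examples $S_n$ of an i.i.d. sequence, and possibly a random seed, measurably to a predictor $h_n$. It is *consistent* if, for every realizable $\mu$,
$$R_\mu(h_n):=\mathbb E_{(X,Y)\sim\mu}|h_n(X)-Y|\to0\qquad\text{almost surely.}$$
We call it *fast* if $R_\mu(h_n)=O(\log n/n)$ almost surely for every realizable $\mu$. The constant may depend on $\mu$ and on the sample path. A learner is *proper* if its outputs lie in the class. It is *shallow* if its outputs are one-hidden-layer ReLU networks, with no restriction on width or parameters.

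**Why the input dimension matters.** Noiseless data eventually reveal each affine piece of the target on the part of the support that it covers. They need not reveal where one piece ends and the next begins, and under heavy tails a small error in the direction of that boundary has infinite cost. In the plane, two distinct linear forms agree on only one line, so the pieces determine the direction. In $\mathbb R^3$ they agree on a plane, and the boundary can move along it without changing the pieces.

**Main result (informal; see Section 4).** The architectures fall into three cases.

| Architecture | Unrestricted learners | Proper learners |
|---|---|---|
| $d=1$ | fast | fast |
| $d=2$, or $d\ge3$ and $m_1=1$ | fast | hard |
| $d\ge3$ and $m_1\ge2$ | hard | hard |

Here *hard* means that the risk can be made infinite at every sample size when $\mathbb E\|X\|=\infty$, and that the best rate exponent is $1-1/\alpha$ when $\mathbb E\|X\|^\alpha<\infty$. For example, with inputs of finite variance, two neurons can be learned at rate about $1/n$ in $\mathbb R^2$ and only at rate about $1/\sqrt n$ in $\mathbb R^3$.

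**Proof architecture.** The lower bounds hide one weight in the Cantor set and reveal its digits at increasing distances from the origin. For proper and shallow learners, we show that a one-hidden-layer network must commit to a value of this weight.

The upper bound is algebraic. In the plane, the target is within a bounded distance, on the data, of a network whose parameters lie in the field generated by the data. That field is countable, so the learner can search it.

**Contributions.** We prove:

- a **classification of all fully connected ReLU architectures**, which shows that the characterization of TCHK fails for proper learners already for one neuron in the plane (Theorem 4.2);
- a **depth separation with a one-neuron target**: in the plane, predictors with one hidden layer fail at every width, whereas two hidden layers suffice for all network targets (Theorem 4.3);
- **sharp dependence on the tails** in the hard cases (Theorem 4.2 and Proposition 4.4);
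- a **classification of piecewise-polynomial activations** (Theorem 4.5).

**Organization.** Section 2 reviews earlier work, and Section 3 gives the two-neuron example. Section 4 states the results. Sections 5 and 6 prove the lower and upper bounds. The appendix treats other activations and the limits of the results.

## 2 Related work

**Trees and unbounded metric losses.** Bousquet et al. (2021) introduced infinite Littlestone trees into the study of universal rates, and Attias et al. (2024) studied universal rates for regression. Tsir Cohen and Kontorovich (2022) gave a strongly Bayes-consistent learner for separable metric spaces whenever the labels are bounded in expectation.

The closest work is TCHK. An *unbounded-gap tree* for a class is an infinite complete binary tree with an instance at each node and a label on each edge. The two labels below a node of depth $k$ differ by at least $\gamma_k$, where $\gamma_k\uparrow\infty$, and every finite path from the root is fitted by some hypothesis.

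We use the following part of their result (Lemma 4.3 and Theorem 5.1). Suppose that a measurable class depends continuously on a parameter in a compact metric space and has such a tree. Then every learner has, on some realizable distribution, infinite risk almost surely for all $n$. Section 5.1 adapts their random-branch argument. Its rate version uses the sparse sequence of sample sizes familiar from Antos and Lugosi (1998).

**Proper learning.** Improper learners can be necessary in multiclass PAC learning (Daniely and Shalev-Shwartz, 2014), and Attias et al. (2023) carry this phenomenon to realizable regression. Those constructions use labels that encode hypotheses. Our example is an ordinary ReLU neuron.

**ReLU networks.** Doron-Arad, Mehalel and Mossel (2026) study realizable online learning of bounded networks on bounded inputs. They obtain finite cumulative squared loss, and show that two neurons on an interval already have infinite Littlestone dimension under the $0$–$1$ loss. The example of Section 3 is a relative of the latter result. Here the gaps must diverge, which we show is impossible in dimensions one and two.

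The depth separations of Eldan and Shamir (2016) and Telgarsky (2016) concern targets that small shallow networks cannot approximate. Our target is itself shallow. We use the familiar fact that the odd part of a bias-free shallow ReLU network is linear (see, e.g., Bach, 2017). We also use Theorem 2.1 of Arora et al. (2018): every continuous piecewise-linear function on $\mathbb R^d$ with finitely many pieces is a ReLU network with at most $\lceil\log_2(d+1)\rceil$ hidden layers.

## 3 Two neurons already have an unbounded-gap tree

We use the middle-thirds construction of the Cantor set. Let $I_\emptyset=[0,1]$. For a binary string $s$ of length $k-1$, let $(a_s,a_s')$ be the open middle third of $I_s$, so that $a_s'-a_s=3^{-k}$. Let $I_{s0}$ and $I_{s1}$ be the left and right closed thirds. For $b\in\{0,1\}^{\mathbb N}$, write $b|k$ for its first $k$ bits and $\theta(b)$ for the unique point of $\bigcap_k I_{b|k}$.

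On $\mathbb R^3$, consider
$$f_\theta(x)=\sigma(x_1-\theta x_2+x_3)-\sigma(x_1-\theta x_2),\qquad\theta\in[0,1].\tag{1}$$
For $|s|=k-1$, put $u_s=(a_s,1,3^{-k})$. Then
$$f_\theta(u_s)=\sigma(a_s'-\theta)-\sigma(a_s-\theta)=\begin{cases}3^{-k},&\theta\le a_s,\\0,&\theta\ge a_s'.\end{cases}\tag{2}$$
Place the instance $k3^ku_s$ at node $s$, with label $k$ on its left edge and label $0$ on its right edge. By homogeneity, $f_{\theta(b)}$ fits the whole branch $b$. This is an unbounded-gap tree with $\gamma_k=k$.

Thus the family (1), in which only one real number is unknown, has no consistent learner.

## 4 Main result: classification of ReLU architectures

**Definition 4.1 (hardness).** A class is *hard* for a family of learners if every learner in the family satisfies both of the following.

- **(H1)** For every probability law $\nu$ on $[0,\infty)$ with infinite mean, there is a realizable $\mu$ with $\|X\|\sim\nu$ such that, almost surely, $R_\mu(h_n)=\infty$ for all $n$.
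- **(H2)** For every $\alpha\in[1,\infty)$ and every sequence $\varepsilon_n\to0$, there is a realizable $\mu$ with $\mathbb E\|X\|^\alpha\le1$ such that, almost surely,
$$R_\mu(h_n)\ge\varepsilon_n\,n^{-(1-1/\alpha)}\qquad\text{for infinitely many }n.$$

**Theorem 4.2 (classification).** *Fix any $d$, $m$ and $W$.*

1. *If $d=1$, then $\mathcal H_{d,m}$ has a fast proper learner.*
2. *If $d=2$, or if $d\ge3$ and $m_1=1$, then $\mathcal H_{d,m}$ has a fast learner but is hard for proper learners.*
3. *If $d\ge3$ and $m_1\ge2$, then $\mathcal H_{d,m}$ is hard for all learners. The marginal of $X$ in (H1) and (H2) can be chosen independently of the learner.*

*The class has an unbounded-gap tree exactly in case 3.*

In case 3, therefore, even knowing the marginal does not help. In case 2, widening the predictor does not help if it has only one hidden layer.

**Theorem 4.3 (depth separation).** *If $d\ge2$, every shallow learner satisfies (H1), even for the single-neuron class $\mathcal H_{d,(1)}$. On $\mathbb R^2$ there is one learner, whose outputs have at most two hidden layers, that is fast for all architectures and all parameter bounds simultaneously.*

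The next proposition shows that the tail condition in (H1) and the exponent in (H2) are optimal.

**Proposition 4.4 (sharpness).** *Let $\mu$ be realizable by $\mathcal H_{d,m}$, and let $h_n\in\mathcal H_{d,m}$ interpolate $S_n$. If $\mathbb E\|X\|<\infty$, then $R_\mu(h_n)\to0$ almost surely. If $\mathbb E\|X\|^\alpha<\infty$ with $\alpha>1$, then $R_\mu(h_n)=O((\log n/n)^{1-1/\alpha})$ almost surely.*

Finally, call a continuous activation $\varphi$ *safe* if every class obtained from some $\mathcal H_{d,m}$ by replacing $\sigma$ with $\varphi$ has a consistent learner, whatever $d$, $m$ and $W$ are.

**Theorem 4.5 (activations).** *Bounded activations and real-analytic activations are safe. A continuous piecewise-polynomial activation with finitely many pieces is safe if and only if it is bounded or a polynomial. If it is not safe, some one-hidden-layer class on $\mathbb R^3$ has an unbounded-gap tree.*

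For example, leaky ReLU and all positive integer powers of ReLU are unsafe. Softplus, which approximates ReLU uniformly after rescaling, is safe.

*Proof of the results of this section.* The lower bounds in Theorems 4.2 and 4.3 follow from Proposition 5.2 and Lemmas 5.3 and 5.4. The upper bounds are Theorems 6.4 and 6.5. In case 3, the embedding in Lemma 5.3 gives the class the tree of Section 3. In cases 1 and 2, a tree would contradict the upper bounds, by the lower bound of TCHK. Proposition 4.4 is proved in Section 6.1, and Theorem 4.5 in Appendix A.1. ∎

## 5 Lower bound: a hidden weight forces infinite risk

For a ReLU network $g$, let $g^\circ$ be the network obtained by setting all its biases to zero. It is positively homogeneous. Since $\sigma$ is $1$-Lipschitz, induction over the layers gives
$$\sup_x|g(x)-g^\circ(x)|<\infty,\tag{3}$$
and this bound is uniform over $g\in\mathcal H_{d,m}$.

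A bias-free network with bound $W$ is $W^{L+1}$ times one with bound $1$. Our targets will be bias-free, and the biases of predictors will enter only through (3). We therefore take $W=1$ in this section.

### 5.1 Separated families

**Definition 5.1.** Let $\mathcal G$ be a set of predictors. A *separated family* for $\mathcal G$ in a class $\mathcal H$ consists of:

- positively homogeneous targets $F_b\in\mathcal H$, for $b\in\{0,1\}^{\mathbb N}$;
- for each string $s$ of length $k\ge1$, a list $T_s$ of labeled points $(u,y)$ with $\|u\|=1$, whose length $N_k$ depends only on $k$.

Writing
$$\ell_s(g,r)=\frac1{N_k}\sum_{(u,y)\in T_s}|g(ru)-ry|,$$
we require two properties.

- **(S1)** $F_b$ fits $T_{b|k}$ for all $b$ and $k$.
- **(S2)** There are $c>0$ and numbers $\beta_g\in[0,\infty)$ such that, for all $g\in\mathcal G$, $k\ge1$, $|s|=k-1$ and $r\ge0$,
$$\ell_{s0}(g,r)+\ell_{s1}(g,r)\ge c\,6^{-k}r-\beta_g.$$

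The family is *uniform* if $\sup_g\beta_g<\infty$.

**Proposition 5.2.** *Given a separated family for $\mathcal G$, every learner with outputs in $\mathcal G$ satisfies (H1). If the family is uniform, every such learner also satisfies (H2). If the list of instances in $T_s$ depends only on $|s|$, then the marginals do not depend on the learner.*

*Proof.* We will specify a law for a pair $(k,r)$, consisting of a level and a radius. Given $b$, draw $(k,r)$ from this law, draw $i$ uniformly from $\{1,\dots,N_k\}$, and output $(ru,ry)$, where $(u,y)$ is the $i$th entry of $T_{b|k}$. Call the resulting distribution $\mu_b$. It is realizable by (S1) and homogeneity, and $\|X\|=r$. Under the last hypothesis of the proposition, its marginal does not depend on $b$.

Let $b$ consist of independent fair bits. Let $\xi$ collect the learner's seed and the triples $(k,r,i)$ that generate the infinite sample. Then $\xi$ is independent of $b$. It suffices to prove each conclusion almost surely in $(b,\xi)$, since Fubini's theorem then supplies a fixed $b$.

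**Proof of (H1).** Partition $[0,\infty)$ into consecutive bounded intervals $Q_1,Q_2,\dots$ with
$$\int_{Q_k}r\,d\nu(r)\ge k6^k.$$
This is possible because $\nu$ has infinite mean. Draw $r\sim\nu$, and let $k$ be the index with $r\in Q_k$. Then
$$R_{\mu_b}(g)=\sum_{k\ge1}\int_{Q_k}\ell_{b|k}(g,r)\,d\nu(r).\tag{4}$$

Fix $\xi$ and $n$, and let $N$ be the largest level among the first $n$ examples. Condition on $b|N$, which determines $g=h_n$. For $k>N$, given $b|(k-1)$, the two possible values of the $k$th term in (4) sum to at least $ck-\beta_g$. That term is therefore at least $(ck-\beta_g)/2$ with conditional probability at least $1/2$.

By the conditional Borel–Cantelli lemma, this happens for infinitely many $k$ almost surely. Hence the risk is infinite. Intersecting over $n$ proves (H1).

**Proof of (H2).** Let $\beta=\sup_g\beta_g$. Choose integers $1\le n_1<n_2<\cdots$ with
$$c\,6^{-k}n_k^{1/\alpha}\ge2\beta,\qquad\varepsilon_{n_k}\le\frac c4\,12^{-k}.$$
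Give level $k$ probability $p_k=2^{-k}/n_k$ and radius $r_k=n_k^{1/\alpha}$. Put the remaining mass on the example $(0,0)$, which we call level $0$. Then $\mathbb E\|X\|^\alpha=\sum_k2^{-k}=1$.

The probability that $S_{n_k}$ contains an example of level at least $k$ is at most $n_k\sum_{j\ge k}p_j\le2^{1-k}$. So for almost every $\xi$ and all large $k$, the predictor $h_{n_k}$ depends on $b$ only through $b|(k-1)$. Given those bits, (S2) shows that with probability at least $1/2$,
$$R_{\mu_b}(h_{n_k})\ge\frac{p_k}2\bigl(c\,6^{-k}r_k-\beta\bigr)\ge\frac c4\,12^{-k}n_k^{1/\alpha-1}\ge\varepsilon_{n_k}n_k^{1/\alpha-1}.$$
The conditional Borel–Cantelli lemma again completes the proof. ∎

### 5.2 Two neurons against all learners

**Lemma 5.3.** *If $d\ge3$ and $m_1\ge2$, then $\mathcal H_{d,m}$ has a uniform separated family for the set of all predictors, in which the list of instances in $T_s$ depends only on $|s|$.*

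*Proof.* Pad vectors with zeros and give unused neurons zero weights. If $L=1$, let $F_b=f_{\theta(b)}$, as in (1). If $L\ge2$, let $F_b=\sigma(f_{\theta(b)})$, computed with one neuron in each later layer. The two choices agree wherever $x_3\ge0$.

For $|s|=k$, choose any $\theta\in I_s$ and let
$$T_s=\bigl((u_t,f_\theta(u_t)):t\in\{0,1\}^{k-1}\bigr).$$
The interval $I_s$ lies on one side of each gap $(a_t,a_t')$. By (2), the list does not depend on the choice of $\theta$, which proves (S1).

For $|s|=k-1$, the lists $T_{s0}$ and $T_{s1}$ contain $u_s$ with labels $3^{-k}$ and $0$, respectively. The triangle inequality gives
$$\ell_{s0}(g,r)+\ell_{s1}(g,r)\ge2^{1-k}3^{-k}r.$$
This is (S2) with $c=2$ and $\beta_g=0$. ∎

### 5.3 One neuron against shallow and proper learners

**Lemma 5.4.** *If $d\ge2$, then $\mathcal H_{d,m}$ has a separated family for the set of all one-hidden-layer ReLU networks. It also has a uniform separated family for $\mathcal G=\mathcal H_{d,m}$.*

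*Proof.* We use the same targets and lists for both claims.

**Step 1: targets and lists.** Put $M=m_1\cdots m_L$ and
$$F_b(x)=M\sigma(x_1-\theta(b)x_2).$$
This function belongs to $\mathcal H_{d,m}$: take every first-layer row to be $(1,-\theta(b),0,\dots,0)$, every later weight to be $1$, and every bias to be $0$.

For $|s|=k-1$, let $v=(a_s,1)$, $v'=(a_s',1)$ and $e=(1,0)$, padded with zeros. Define
$$\begin{aligned}T_{s0}&=\bigl((e,M),(-e,0),(-v,0),(-v',0)\bigr),\\T_{s1}&=\bigl((e,M),(-e,0),(v,0),(v',0)\bigr).\end{aligned}$$
Property (S1) holds because $\theta\le a_s$ on $I_{s0}$ and $\theta\ge a_s'$ on $I_{s1}$.

Let $\Delta(g)$ be the total error on the six labeled points:
$$\Delta(g)=|g(e)-M|+|g(-e)|+|g(v)|+|g(-v)|+|g(v')|+|g(-v')|.$$
For any network $g$, homogeneity of $g^\circ$ gives
$$\ell_{s0}(g,r)+\ell_{s1}(g,r)\ge\frac r4\Delta(g^\circ)-2\sup|g-g^\circ|.\tag{5}$$
In view of (3), it remains to bound $\Delta(g^\circ)$ from below.

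**Step 2: shallow predictors.** Let $q$ be a bias-free one-hidden-layer network. Since $\sigma(t)-\sigma(-t)=t$, the function $\lambda(x)=q(x)-q(-x)$ is linear. As $v'-v=3^{-k}e$, we have $\lambda(e)=3^k(\lambda(v')-\lambda(v))$. Therefore
$$M\le|M-\lambda(e)|+3^k\bigl(|\lambda(v)|+|\lambda(v')|\bigr)\le3^k\Delta(q).\tag{6}$$
Taking $q=g^\circ$ and using (5) proves the first claim.

**Step 3: proper predictors.** Let $g\in\mathcal H_{d,m}$. At the input $e$, every first-layer output of $g^\circ$ lies in $[0,1]$. For nonnegative $z_j$, both $\sum_jw_jz_j$ and its positive part are at most $\sum_j\sigma(w_j)z_j$. It follows that
$$g^\circ(e)\le\sum_{P}\ \prod_{w\in P}\sigma(w),$$
where $P$ runs over the $M$ paths from a first-layer neuron to the output. Each product is at most $1$, so $\delta:=M-g^\circ(e)$ satisfies $0\le\delta\le\Delta(g^\circ)$.

Every weight $w$ after the first layer lies on some path. Hence $g^\circ(e)\le M-1+\sigma(w)$, and
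$$0\le1-w\le2(1-\sigma(w))\le2\delta.$$
Replace all these weights of $g^\circ$ by $1$. The resulting function $q$ is $M/m_1$ times the sum of the first-layer outputs, so it is a bias-free one-hidden-layer network.

On the unit ball, the output is Lipschitz in the weights, with a constant depending only on the architecture. Thus $|q-g^\circ|\le C\delta$ there, where $C=C(d,m)$. By (6),
$$3^{-k}M\le\Delta(q)\le\Delta(g^\circ)+6C\delta\le(1+6C)\Delta(g^\circ).$$
Together with (5) and the uniformity in (3), this proves the second claim. ∎

**Remark 5.5 (the fast rate is nearly optimal).** Let $d=2$ and $m_1\ge2$. Setting $x_2=1$ in (1) turns $\theta$ into a bias and gives a network in $(x_1,x_3)$ that vanishes at the origin. Repeat the proof of (H2) with $r_k=1$, $\beta=0$, and the lists of Lemma 5.3 with their middle coordinate deleted. Homogeneity is not needed when $r_k=1$. For every learner and every $\varepsilon_n\to0$, we obtain a realizable distribution with $X\in[0,1]^2$ on which $R_\mu(h_n)\ge\varepsilon_n/n$ infinitely often, almost surely.

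## 6 Upper bound: the data determine the target up to a bounded error

**Proof roadmap.** An interpolating network is wrong with probability $O(\log n/n)$, so it suffices to bound the size of its errors. We show that a network built arithmetically from finitely many examples stays within a bounded distance of the labels. The learner finds such a network by enumeration and clips the interpolant around it. On the line, the interpolant can be chosen so that no clipping is needed.

### 6.1 Interpolants are rarely wrong

**Lemma 6.1.** *Let $Y=f(X)$ for any ReLU network $f$ on $\mathbb R^d$. For each class $\mathcal H_{d,m}$, almost surely,*
$$\sup\{\mu(h(X)\ne Y):h\in\mathcal H_{d,m}\text{ interpolates }S_n\}=O(\log n/n),$$
*where $\sup\emptyset=0$.*

*Proof.* Each joint activation pattern of $h$ and $f$ is cut out by a bounded number of half-spaces, and $h-f$ is affine on it. The sets $\{h\ne f\}$ are therefore Boolean combinations of a bounded number of half-spaces. Their VC dimension is at most some finite $V\ge1$.

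By Blumer et al. (1989), for $n\ge\max\{V,8/\varepsilon\}$, the probability that one of these sets has measure greater than $\varepsilon$ and misses the sample is at most $2(2en/V)^V2^{-\varepsilon n/2}$. Take $\varepsilon=C\log n/n$ with $C$ large and apply the Borel–Cantelli lemma. ∎

*Proof of Proposition 4.4.* There is a constant $C$ such that $|h(x)-f(x)|\le C(1+\|x\|)$ for all $h,f\in\mathcal H_{d,m}$. Hence
$$R_\mu(h_n)\le C\,\mathbb E\bigl[(1+\|X\|)\mathbf 1\{h_n(X)\ne Y\}\bigr].$$
Apply Lemma 6.1, together with absolute continuity of the integral for the first claim and Hölder's inequality for the second. ∎

### 6.2 Approximation over the field of the data

For a subfield $K\subseteq\mathbb R$, a *$K$-network* is a ReLU network of any size with all parameters in $K$. Affine functions with coefficients in $K$ are $K$-networks. The $K$-networks are closed under $K$-linear combinations, composition with $\sigma$, and finite maxima.

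We will use the fact that a linear system over $K$ in finitely many unknowns has a solution over $K$ whenever it has a real solution.

**Lemma 6.2.** *Let $f$ be a ReLU network on $\mathbb R^d$. Suppose that $d=2$, or that $f$ has one first-layer neuron, or that $f$ is convex. Let $D\subseteq K^d$ be nonempty, with $f(D)\subseteq K$. Then there is a $K$-network $g$ with $\sup_D|f-g|<\infty$.*

*Proof for $d=2$.* Let $F=f^\circ$. By (3), it suffices to approximate $F$. This function is continuous and is linear on each of finitely many sectors.

**Step 1: linear forms determined by the data.** Split $D$ into finitely many sets $D_i$, on each of which $f$ agrees with an affine function. The equations $\lambda(x)+c=f(x)$, for $x\in D_i$, form a linear system over $K$ in the coefficients of $\lambda$ and the constant $c$. It has a real solution. So there is a linear form $\lambda_i$ with coefficients in $K$ such that
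$$F-\lambda_i\ \text{ is bounded on }D_i.\tag{7}$$

**Step 2: approximation near one direction.** We claim that every unit vector $u$ lies in an open sector $U_u$ for which there is a positively homogeneous $K$-network $g_u$ with $F-g_u$ bounded on $D\cap U_u$.

Let $J$ be the set of indices $i$ such that $D_i$ contains a sequence with $\|x\|\to\infty$ and $x/\|x\|\to u$. Take $U=U_u$ narrow enough that $D_i\cap U$ is bounded for every $i\notin J$. Dividing (7) by $\|x\|$ along such a sequence gives
$$\lambda_i(u)=F(u)\qquad(i\in J).$$
If $J$ is empty, take $g_u=0$. If all the forms $\lambda_i$ with $i\in J$ coincide, take their common value.

Otherwise, choose $i,j\in J$ with $\tau:=\lambda_i-\lambda_j\ne0$. The form $\tau$ has coefficients in $K$ and vanishes at $u$. Because $d=2$, every linear form vanishing at $u$ is a multiple of $\tau$. Narrow $U$ so that $F$ is linear on each side of the ray through $u$. There are then real numbers $c_+,c_-$ with
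$$F=\lambda_i+c_+\sigma(\tau)+c_-\sigma(-\tau)\qquad\text{on }U.\tag{8}$$

Suppose that $\sigma(\tau)$ is unbounded on $D\cap U$. It is then unbounded on some $D_l\cap U$, and necessarily $l\in J$. The form $\lambda_l-\lambda_i$ vanishes at $u$, so it equals $c\tau$ for some $c\in K$. On $D_l\cap U\cap\{\tau>0\}$ we have
$$F-\lambda_l=(c_+-c)\tau.$$
The left side is bounded by (7), while $\tau$ is unbounded. Thus $c_+=c\in K$.

The same reasoning applies to $c_-$. Each of the last two terms in (8) therefore either has its coefficient in $K$ or is bounded on $D\cap U$. Deleting the terms whose coefficients are not in $K$ gives $g_u$.

**Step 3: gluing.** Choose rational linear forms $p_u,q_u$ such that the closed sector $V_u=\{p_u\le0,\ q_u\le0\}$ has $u$ in its interior and lies in $U_u\cup\{0\}$. The function $\pi_u=\sigma(p_u)+\sigma(q_u)$ vanishes on $V_u$ and has a positive minimum on the unit vectors outside $U_u$. By homogeneity, for a sufficiently large integer $\Lambda_u$,
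$$\tilde g_u:=g_u-\Lambda_u\pi_u\le F\qquad\text{outside }U_u.$$
Consequently $\tilde g_u-F$ is bounded above on all of $D$, and bounded below on $D\cap V_u$. By compactness of the unit circle, finitely many sectors $V_u$ cover the plane. The maximum of the corresponding functions $\tilde g_u$ is the required $K$-network. ∎

*Proof in the other two cases.* We first show that if $a$ is affine, $E\subseteq K^d$ is nonempty and $a(E)\subseteq K$, then there is a $K$-network $a_E\le a$ that equals $a$ on $E$.

Choose an affine function $\tilde a$ over $K$ that equals $a$ on $E$. The affine hull of $E$ is the common zero set of finitely many affine functions $z_j$ over $K$. Since $\tilde a-a$ vanishes on this hull, it is a real linear combination of the $z_j$. So $a_E=\tilde a-\Lambda\sum_j|z_j|$ works for a large integer $\Lambda$.

If $f$ is convex, write $f=\max_ia_i$ with finitely many affine functions $a_i$, and put $E_i=\{x\in D:f(x)=a_i(x)\}$. The maximum of the $(a_i)_{E_i}$ over the nonempty sets $E_i$ equals $f$ on $D$.

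If $f$ has one first-layer neuron, then $f=\psi(\sigma(A))$, where $A:\mathbb R^d\to\mathbb R$ is affine and $\psi$ is continuous and piecewise linear. Choose $T\ge0$ such that $\psi(t)=\kappa t+c$ for $t\ge T$. If $\kappa=0$, then $f$ is bounded and we take $g=0$.

Otherwise, we may replace $f$ by $-f$ and assume $\kappa>0$. Put $a=\kappa A+c$ and $E=D\cap\{A\ge T\}$. Then $f=a$ on $E$, the difference $f-\sigma(a)$ is bounded everywhere, and $\sigma(a)$ is bounded on $D\setminus E$. If $E$ is empty, take $g=0$. If not, take $g=\sigma(a_E)$, which satisfies $0\le g\le\sigma(a)$, with $g=\sigma(a)$ on $E$. ∎

### 6.3 Stabilization on an infinite sample

A *template* consists of positive integers $t$ and $B$, an architecture, and, for each parameter, a rational function over $\mathbb Q$ of the coordinates of the first $t$ labeled examples. There are countably many templates. Enumerate them by $j=1,2,\dots$.

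Template $j$ is *valid at time $n$* if $t_j\le n$, none of its denominators vanishes, and the resulting network $g_j$ satisfies
$$|g_j(X_i)-Y_i|\le B_j\qquad\text{for all }i\le n.$$
Let $j_n$ be the least valid index. It exists because the zero network with a large $B$ is valid. This is identification by enumeration in the sense of Gold (1967), with candidates that depend on the sample.

**Lemma 6.3.** *Let $Y=f(X)$, with $f$ as in Lemma 6.2. Almost surely, $j_n$ is eventually equal to an index $j^*$ such that*
$$\mu\bigl(|g_{j^*}(X)-Y|>B_{j^*}\bigr)=0.$$

*Proof.* Apply Lemma 6.2 to $D=\{X_1,X_2,\dots\}$ and to the field $K$ generated by all coordinates of the infinite labeled sample. Every element of $K$ is a rational function of finitely many of these coordinates. Hence some template is valid at all large times.

Every template is either valid at all large times or invalid at all large times. Thus $j_n$ eventually equals the least index $j^*$ of the first kind.

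Now fix $j$ and condition on the first $t_j$ examples. If $g_j$ is defined and violates the bound $B_j$ with positive $\mu$-probability, then almost surely a later example violates it, so $j\ne j^*$. A union over the countably many $j$ proves the lemma. ∎

### 6.4 A fast learning rule

Fix $d$, and enumerate all classes $\mathcal H_{d,m}$ with integer bounds $W$. Given $S_n$, the learner proceeds as follows.

1. It takes an interpolant $h_n'$ from the first class that contains one, choosing the lexicographically least parameter vector. If there is no interpolant, it takes $h_n'=0$.
2. It computes $g=g_{j_n}$ and $B=B_{j_n}$.
3. It outputs $h_n=\max\{g-B,\min\{h_n',g+B\}\}$.

In each class, the set of interpolating parameters is compact and has a closed graph as a function of the sample. The lexicographic choice is therefore Borel, and so is the whole rule.

**Theorem 6.4.** *Let $Y=f(X)$, where $f$ is a ReLU network on $\mathbb R^d$. Suppose that $d=2$, or that $f$ has one first-layer neuron, or that $f$ is convex. Then this rule satisfies $R_\mu(h_n)=O(\log n/n)$ almost surely. For $d=2$, its outputs are networks with at most two hidden layers.*

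*Proof.* The target belongs to one of the enumerated classes, so only finitely many classes are ever used. By Lemma 6.1, $\mu(h_n'(X)\ne Y)=O(\log n/n)$ almost surely.

By Lemma 6.3, for all large $n$ the clipping interval has the fixed length $2B_{j^*}$ and contains $Y$ with $\mu$-probability one. Clipping then leaves correct predictions unchanged and makes every error at most $2B_{j^*}$. Hence
$$R_\mu(h_n)\le2B_{j^*}\,\mu(h_n'(X)\ne Y)=O(\log n/n).$$
The outputs are continuous and piecewise linear, so the last claim follows from the theorem of Arora et al. quoted in Section 2. ∎

The convex case shows that the minus sign in (1) is essential: sums of ReLU neurons with nonnegative coefficients have a fast learner in every dimension.

### 6.5 A proper rule on the line

**Theorem 6.5.** *Every class $\mathcal H_{1,m}$ has a fast proper learner.*

*Proof.* For an integer $r\ge1$, let $\Theta_r$ be the set of parameters whose network is affine on each of $(-\infty,-r]$ and $[r,\infty)$. These sets are compact, increase with $r$, and cover the parameter space. The learner finds the least $r$ for which $\Theta_r$ contains an interpolant, and outputs the lexicographically least one.

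Suppose that the target $f$ has a parameter in $\Theta_{r^*}$. Then $f$ and every $h_n$ are affine on $[r^*,\infty)$. If this half-line has positive probability, there are two possibilities. Its mass may be concentrated at one point, which is eventually sampled. Otherwise, two distinct points of it are eventually sampled. In either case, $h_n=f$ almost everywhere on the half-line for all large $n$. The same holds on $(-\infty,-r^*]$.

On $[-r^*,r^*]$ the class is uniformly bounded, so Lemma 6.1 bounds the remaining risk by $O(\log n/n)$. ∎

## A Supplementary material

### A.1 Proof of Theorem 4.5

**Bounded activations.** The labels are bounded, so the learner of Tsir Cohen and Kontorovich (2022) is consistent.

**Analytic activations.** This part uses the standard principle that finitely many observations identify an analytic model (compare Sontag, 2002). We rely on Frisch's theorem that the ring of germs of real-analytic functions along a compact cube is Noetherian.

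Write $h(\vartheta,x)$ for the network with parameter vector $\vartheta$, and let $V_n$ be the set of parameters that interpolate $S_n$. The ideal generated by the functions $h(\cdot,X_i)-Y_i$ is generated by finitely many of them. Hence, on every sample path, there is an $N$ with $V_n=V_N$ for all $n\ge N$.

Let $f$ be the target, and consider the open set
$$E_n=\{x:h(\vartheta,x)\ne f(x)\text{ for some }\vartheta\in V_n\},$$
which is determined by $S_n$. Almost surely, for every $n$, either $E_n$ has probability zero or a later example falls in it. Such an example removes a parameter from $V_n$. Thus $E_N$ has probability zero, and every proper interpolant has risk zero for all $n\ge N$.

**Piecewise-polynomial activations.** Let $\varphi$ be continuous, piecewise polynomial, unbounded and not a polynomial. We construct a tree.

Let $p_-$ and $p_+$ be the polynomials that $\varphi$ equals near $-\infty$ and $+\infty$. Replacing $\varphi(t)$ by $\varphi(-t)$ if necessary, assume $q:=\deg p_+\ge\deg p_-$. Since $\varphi$ is unbounded, $q\ge1$.

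Call a function of $(t,z)$ *available* if, for some $z_0$, it agrees with a one-hidden-layer $\varphi$-network on $\{z\ge z_0,\ |t|\le2z\}$. The available functions form a vector space.

*Step 1: polynomials are available.* If $a'>2|a|$, then $p_+(at+a'z+b)$ is available, because its argument tends to $+\infty$ uniformly on this region as $z_0\to\infty$. The span of these polynomials is finite-dimensional, so it contains their derivatives with respect to $(a,a',b)$.

For $i+j\le q$, applying $\partial_a^i\partial_{a'}^j\partial_b^{q-i-j}$ gives a nonzero constant times $t^iz^j$. Hence all polynomials of degree at most $q$ are available. With $\psi=\varphi-p_-$, it follows that $\psi(at+a'z+b)$ is available for all real $a,a',b$.

*Step 2: a compactly supported ramp.* The function $\psi$ is nonzero, vanishes near $-\infty$, and is a polynomial of degree at most $q$ near $+\infty$. Its $(q+1)$st finite difference therefore has compact support. This difference is nonzero, because differencing is injective on functions that vanish near $-\infty$.

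Being continuous and piecewise polynomial, it equals a polynomial of some degree $q'\ge1$ on an open interval. Taking $q'-1$ further differences with a small step gives a compactly supported function that is affine and nonconstant on a smaller interval. After an affine change of variable and a rescaling, we obtain a compactly supported $\chi$ with $\chi(t)=t+c$ on $[-1,1]$. It is a finite linear combination of functions $\psi(at+b)$.

By Step 1, the function
$$\Psi(t,z)=t-\chi(t)-\chi(t-z)$$
is available. For all large $z$, it equals $-c$ when $|t|\le1$, and it equals $z-c$ when $|t-z|\le1$.

*Step 3: the tree.* In a network representing $\Psi$, substitute $t=x_1-\theta x_2$ and $z=x_3$. For $\theta\in[0,1]$, the resulting networks lie in a single one-hidden-layer class with bounded parameters.

Assign $[0,1]$ to the root. Suppose that a node of depth $k$ has been assigned a nondegenerate closed interval $I$. Choose $\theta_1<\theta_0$ in the interior of $I$, and place at the node the instance
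$$x=r(\theta_0,1,\theta_0-\theta_1).$$
Here $t=r(\theta_0-\theta)$ and $t-z=r(\theta_1-\theta)$. For large $r$, the two intervals $\{|\theta-\theta_i|\le1/r\}$ lie in $I$. The network's value at $x$ is constant on each of them, and the two values differ by $r(\theta_0-\theta_1)\ge k$.

Use these values as the edge labels and assign the two intervals to the children. The intervals along any branch have a common point, whose network fits the whole branch. This is an unbounded-gap tree, so the lower bound of TCHK shows that $\varphi$ is not safe. ∎

### A.2 Scope and open questions

The rule of Section 6.4 uses exact real labels, and we make no claim about its efficiency. The rate exponents in (H2) and Remark 5.5 are sharp, but we do not determine whether the logarithms in the corresponding upper bounds can be removed.

The lower bound for shallow learners allows arbitrary widths and parameters. For deep proper learners, Step 3 of Lemma 5.4 uses a target that attains the weight bound. It remains open which deep architectures on $\mathbb R^2$ become learnable when the predictor must keep the architecture but may use larger weights.
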